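\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{expl}{Example}
\newcommand\ff{{\mathbb F}}
\newcommand\KK{{\mathbb K}}
\newcommand\II{{\mathbb I}}
\newcommand\cA{{\mathcal A}}
\newcommand\cB{{\mathcal B}}
\newcommand\cJ{{\mathcal J}}
\newcommand\cO{{\mathcal O}}
\newcommand\cR{{\mathcal R}}
\newcommand\cS{{\mathcal S}}
\newcommand\fp{{\mathfrak p}}
\newcommand\fP{{\mathfrak P}}
\newcommand\bfc{{\boldsymbol c}}
\DeclareMathOperator{\wdeg}{wdeg}
\DeclareMathOperator{\ord}{ord}

\title{Soft-Decision Decoding of Reed-Solomon Codes up to Capacity in Every Characteristic for Additive Noise with Few Likely Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

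\begin{abstract}
We study algebraic soft-decision decoding of Reed-Solomon codes on a discrete, memoryless, additive-noise channel. Fix $\ell$ and $\epsilon>0$. Suppose that the $\ell$ likeliest noise values have total probability at least $R+\epsilon$, and that the output distributions of any two inputs are at total variation distance at least $\epsilon$. We show that every Reed-Solomon code of rate $R$, over any finite field and with any evaluation points, can then be decoded in quasi-linear expected time with exponentially small probability of error. If the remaining noise probability is zero or is spread evenly, this reaches the channel capacity as the field grows. For the typewriter channel with error probability $0.2$, the Koetter-Vardy rate threshold $0.68$ is replaced by $1$. The result includes characteristic two, where superpolynomially many codewords can be consistent with the received word. The constants depend only on $\ell$ and $\epsilon$, but they are not explicit.
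\end{abstract}

\section{Introduction}

A Reed-Solomon (RS) code of length $n$ and dimension $k=Rn$ can be decoded from $(n-k)/2$ errors by the Berlekamp-Massey (BM) algorithm, and list decoded from fewer than $n-\sqrt{nk}$ errors by the algorithm of Guruswami and Sudan (GS) \cite{GS}. Koetter and Vardy \cite{KV} made the interpolation multiplicities depend on the channel probabilities, which gives Algebraic Soft-Decision Decoding (ASD).

The probability of error of ASD was studied by Ratnakar and Koetter \cite{RK} and by Duggan and Barg \cite{DB}. For additive noise with probabilities $p_1,\dots,p_q$, it is shown in \cite{DB} that the ASD list contains the transmitted codeword with high probability when $R<\gamma=\sum p_i^2$. The main example there is the typewriter channel, which adds a fixed nonzero element with probability $0.2$. It has $\gamma=0.68$, while its capacity in $q$-ary units tends to $1$. Duggan and Barg also stress that a decoder has to select the right codeword from its list, and they ask whether soft information provably helps at high rates. Random generalized RS codes are known to achieve capacity on symmetric channels if complexity is ignored \cite{ZM}. The question is how close an efficient decoder for a given RS code can come.

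For prime fields, there has been decisive progress. Brakensiek, Chen, Putterman, Zhang, and Zheng \cite{BC} added the unknown derivatives of the message to the interpolation variables and obtained list decoding up to capacity; see also \cite{JE,HKS}. The interpolation theorem of Jeronimo \cite{JE} allows several candidates in each position. These decoders list all solutions of a differential equation. They need large characteristic, and the degree of their polynomial running time depends on the gap to capacity.

In characteristic two, the case used in practice, listing cannot work. Lists can be superpolynomial just beyond the GS radius \cite{AGG,ZH}. On the typewriter channel this happens for every received word. Indeed, a full-length RS code of rate above $3/4$ contains the binary second-order Reed-Muller code, so that $n^{\Omega(\log n)}$ codewords have positive likelihood (cf.\ \cite{GR}). A decoder has to use the difference between $0.8$ and $0.2$ to choose among codewords that it has no time to write down.

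This paper constructs such a decoder. We assume that the $\ell$ likeliest noise values have probability at least $R+\epsilon$ and that any two inputs can be told apart with advantage $\epsilon$, for fixed $\ell$ and $\epsilon$. Our main result, Theorem \ref{thm:main}, states that every RS code of rate $R$ over every finite field can then be decoded with an expected $O(n\log^3n+n\log q)$ field operations and error probability $e^{-\Omega(n)}$, selection error included. No decoder has exponentially small error without the second assumption. The first is asymptotically the capacity bound when the rest of the noise is absent or evenly spread. To our knowledge, no polynomial-time decoder was known for this class of channels in small characteristic.

In Section \ref{sect:dec}, we iterate the interpolation of \cite{BC}, each time working modulo the equations already found. In Section \ref{sect:perf}, we do not solve the resulting system. We extract from it a distribution on the symbols at each position, and show that these distributions have a high score. In Section \ref{sect:pe}, we show that with high probability the system is one of boundedly many that are fixed before the noise is drawn. The distributions therefore cannot fit the noise, and this forces them onto the transmitted symbols. Section \ref{sect:mv} proves the dimension bound on which Section \ref{sect:perf} rests.

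The result is asymptotic. Its constants come from a compactness argument, and we make no claim of practicality. It also does not cover noise whose likely values grow in number with $q$, such as independent bit flips of fixed probability.

\section{Decoding of RS Codes}\label{sect:dec}

\subsection{Notation}

Let $\ff$ be a finite field with $q$ elements, let $\alpha_1,\dots,\alpha_n\in\ff$ be distinct, and let $1\le k<n$. The RS code of rate $R=k/n$ consists of the vectors $\bfc=(f(\alpha_1),\dots,f(\alpha_n))$ with $f\in\ff[X]$ and $\deg f<k$.

Let $K=\ff(X)$. The degree of a rational function is the degree of its numerator minus that of its denominator. Let $\cO_i\subset K$ be the ring of functions with no pole at $\alpha_i$. When a position $i$ is fixed, we write $T=X-\alpha_i$.

The Hasse derivatives of $g\in K$ are defined by $g(X+\zeta)=\sum_t g^{[t]}\zeta^t$. For $Q\in K[Y_0,Y_1,\dots]$, let $Q[f]=Q(f,f^{[1]},f^{[2]},\dots)$. Define $Q^{[t]}$ as the coefficient of $\zeta^t$ in the image of $Q$ under the ring homomorphism
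\begin{equation}\label{eq:taylor}
X\mapsto X+\zeta,\qquad Y_j\mapsto\sum_{t\ge0}\binom{j+t}{j}Y_{j+t}\zeta^t .
\end{equation}
Then $Q^{[t]}[f]=Q[f]^{[t]}$. The \emph{degree} of $Q=\sum_b a_bY^b$ is its total degree in the $Y_j$. We call $Q$ \emph{integral} if all $a_b\in\ff[X]$, and we put
\[
\wdeg Q=\max_b\,(\deg a_b+k|b|),\qquad |b|=\textstyle\sum_jb_j .
\]
For a position $i$ and a symbol $x\in\ff$, substitute
\begin{equation}\label{eq:sub}
Y_0=x+TZ_0,\qquad Y_j=Z_{j-1}+TZ_j\quad(j\ge1),
\end{equation}
and let $\ord_{i,x}Q$ be the least order at $\alpha_i$ of a coefficient of the resulting polynomial in the $Z_j$. The derivatives of $f=x+Tg$ are related to those of $g$ by (\ref{eq:sub}). Hence, if $f(\alpha_i)=x$, then $Q[f]$ has order at least $\ord_{i,x}Q$ at $\alpha_i$. This is the local constraint of \cite{BC} in other coordinates.

\subsection{The Channel}

The output in position $i$ is $o_i=(c_i+e_i,\xi_i)$. The pairs $(e_i,\xi_i)$ are i.i.d.\ and independent of $\bfc$. Here $e_i\in\ff$ is the noise, and $\xi_i$ is reliability information from a finite set. The model of \cite{DB} is the case of constant $\xi_i$.

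Let $W_x$ be the distribution of the output for the input $x$. For each $\xi$, fix a set $\cS_\xi$ of $\ell$ noise values that are likeliest given $\xi$ (all of $\ff$ if $q<\ell$). We use two channel statistics:
\[
\Lambda_\ell=\Pr\{e\in\cS_\xi\},\qquad
\sigma=\min_{x\ne x'}\frac12\sum_o|W_x(o)-W_{x'}(o)| .
\]

\subsection{Iterated Interpolation}

\subsubsection{The Multiplicity Matrix}

A \emph{multiplicity matrix} is a $q\times n$ matrix $M=[m_i(x)]$ with entries in $[0,1]$ and at most $\ell$ nonzero entries in each column $i$. The \emph{score} of $\bfc$ is $S_M(\bfc)=\sum_i m_i(c_i)$.

The decoder has an integer parameter $N$. Let $\cR$ be the $K$-space of polynomials in $Y_0,\dots,Y_{N-1}$ of degree at most $N$.

\begin{defn}
Let $I$ be a $K$-subspace of $\cR$, and let $\tau>0$. We call $Q\in\cR$ a \emph{consequence} of $I$ for $(M,\tau)$ if, for some integer $0\le\lambda\le N$, it is congruent modulo $I$ to each of the following:
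\begin{itemize}
\item[(a)] an integral polynomial;
\item[(b)] for every $(i,x)$ with $m_i(x)>0$, a polynomial with $\ord_{i,x}\ge\lambda m_i(x)$;
\item[(c)] a polynomial with $\wdeg<\lambda\tau$.
\end{itemize}
These polynomials may all be different. The space $I$ is \emph{closed} for $(M,\tau)$ if
\begin{itemize}
\item it contains all its consequences;
\item it contains $Y_jQ$ whenever $j<N$ and $Q\in I$ has degree less than $N$;
\item it contains $Q^{[t]}$ whenever $t<N$ and $Q\in I$ involves only $Y_0,\dots,Y_{N-1-t}$.
\end{itemize}
It is \emph{proper} if $1\notin I$.
\end{defn}

An intersection of closed spaces is closed. Let $I(M,\tau)$ be the smallest closed space.

\subsubsection{Threshold Condition}

\begin{lem}\label{lem:basic}
(i) If some codeword has $S_M(\bfc)\ge\tau$, then $I(M,\tau)$ is proper.

(ii) If $M$ and $M'$ differ in at most $\tau'-\tau$ columns, then $I(M,\tau)\subseteq I(M',\tau')$.
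\end{lem}

\begin{proof}
(i) Let $f$ be the message, and let $I=\{Q\in\cR:Q[f]=0\}$. For a consequence $Q$ of $I$, the function $Q[f]$ is a polynomial by (a), has at least $\lambda\tau$ zeros by (b), and has degree less than $\lambda\tau$ by (c). So $Q\in I$. The other two rules clearly hold, and $1\notin I$.

(ii) Multiply a consequence for $(M,\tau)$ by $\prod(X-\alpha_i)^\lambda$, taken over the columns that differ. The product is a consequence for $(M',\tau')$: in those columns, the integral representative gives (b). Thus a space closed for $(M',\tau')$ is closed for $(M,\tau)$.
\end{proof}

\subsubsection{Complexity}

\begin{lem}\label{lem:time}
For fixed $N,\ell$ and for $\tau\le n$, an integral basis of $I(M,\tau)$ with coefficients of degree $O(n)$ can be found with $O(n\log^3n)$ operations in $\ff$.
\end{lem}

\begin{proof}
For polynomials of degree $O(n)$, arithmetic, extended gcds, interpolation, and evaluation at $n$ points take $O(n\log^3n)$ operations \cite{GG}. For polynomial matrices of bounded size, the same then holds for Hermite forms, and hence for sums and intersections of modules. It also holds for row reduction \cite{AL}. All outputs have degree $O(n)$.

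Start with $I=0$ and apply the three rules until nothing changes. There are at most $\dim\cR+1$ rounds. Multiplication and differentiation need only be applied to bases, by the Leibniz rule. It remains to find the span of the consequences for a given $\lambda$.

Split the pairs $(i,x)$ in (b) into boundedly many groups, each with distinct positions and a common value $m=\lceil\lambda m_i(x)\rceil$. For one group, let $G=\prod(X-\alpha_i)$ and let $x(X)$ interpolate its symbols. Define $Z_j$ by $Y_j=x^{[j]}+\sum_{t\le j}G^{[t]}Z_{j-t}$. Consider the $\ff[X]$-module generated by the elements $G^mZ^b$ of $\cR$. At a position of the group, these $Z_j$ differ from those in (\ref{eq:sub}) by an affine map invertible over $\cO_i$, so the module localizes to $\{\ord_{i,x}\ge m\}$. At every other prime of $\ff[X]$, it has the same localization as the module of integral polynomials.

Thus (a) and (b) define an intersection of boundedly many explicit $\ff[X]$-modules in $\cR/I$. Condition (c) defines a lattice in $\cR/I$ over the ring of functions of degree at most $0$. In a basis of this lattice, (c) says that all coordinates have degree at most $0$. Compute a row-reduced basis of the intersection in these coordinates. By the predictable-degree property, its vectors of degree at most $0$ span the consequences modulo $I$.
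\end{proof}

\section{Performance of Iterated Interpolation}\label{sect:perf}

In small characteristic, the equations in a closed space need not have few solutions. We show here that a closed space nevertheless determines a distribution of symbols at each position, and that these behave like the marginals of a list of codewords of score $\tau$.

\subsection{Setting}

For $P,d\le N$, let $A_{P,d}$ be the image in $\cR/I$ of the polynomials in $Y_0,\dots,Y_{P-1}$ of degree at most $d$. Let $h_P(d)=\dim_KA_{P,d}$. The following bound says, roughly, that only a fraction $\rho$ of the first $P$ derivatives remain free. It is proved in Section \ref{sect:mv}.

\begin{prop}\label{prop:dim}
For all $\epsilon,\rho>0$ and all positive integers $\ell,P_{\min}$, there is $N_0$ with the following property. Take any RS code and any $N\ge N_0$, and let $I$ be closed for a pair $(M,\tau)$ with $k+\epsilon n\le\tau\le n$. Then there are $P\ge P_{\min}$ and $D_1$ with $P^2\le D_1\le N_0$ and
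\[
h_P(D_1)\le D_1^{\rho P}.
\]
\end{prop}

An \emph{estimate} is a nonnegative $q\times n$ matrix $\nu=[\nu_i(x)]$ whose columns have sums at most $1$. Put $\langle\nu,M\rangle=\sum_{i,x}\nu_i(x)m_i(x)$.

\subsection{The Score of a Closed Space}

The next argument is modeled on the variational proof of equidistribution of points of small height \cite{SUZ}. It uses only linear algebra.

\begin{thm}\label{thm:score}
For all $\epsilon,\eta>0$ and $\ell$, there are $N$ and a rule $I\mapsto\nu(I)$ with the following property. If $I$ is proper and closed for $(M,\tau)$, where $k+\epsilon n\le\tau\le n$, then $\nu(I)$ is an estimate and
\[
\langle\nu(I),M\rangle\ge\tau-4\eta n .
\]
The estimate depends on $I$ and the code, but not on $M$ or $\tau$. From a basis of $I$ as in Lemma \ref{lem:time}, its nonzero entries are found with an expected $O(n\log^3n+n\log q)$ operations.
\end{thm}

\begin{proof}
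We may assume that $1/\eta$ is an integer greater than $1$. Take $N_0$ from Proposition \ref{prop:dim} with $\rho=\eta^2/(8\ell)$ and $P_{\min}=4\ell/\eta$, and let $N=2N_0+N_04^{N_0}/\eta$. All choices below are made by fixed rules from the reduced echelon basis of $I$. Choose $P$ and $D_1$ as in the proposition, and omit the subscript $P$.

\emph{Step 1: a degree at which $h$ grows slowly.} For $D\ge P$, put
\[
\lambda=D/\eta,\qquad u=\lceil\lambda/P\rceil,\qquad D'=D-\ell u .
\]
Then $D'\ge D(1-2\ell/(\eta P))\ge D\exp(-4\ell/(\eta P))$. Starting from $D_1\ge P^2$, the map $D\mapsto D'$ therefore needs more than $(\eta P/(8\ell))\ln D_1$ steps to get below $P$. If every step had $h(D')<(1-\eta)h(D)$, then, as $h\ge1$, we would have $h(D_1)>D_1^{\rho P}$. So we can fix $D\in[P,D_1]$ with
\begin{equation}\label{eq:slow}
h(D')\ge(1-\eta)h(D).
\end{equation}
Write $h=h(D)$, and fix monomials $Y^b$, $b\in B$, of degree at most $D$ that form a basis of $A_D$.

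\emph{Step 2: a stable lattice.} For $D\le E\le N$, let $L^{(E)}$ consist of the elements of $A_D$ that are represented by integral polynomials in $Y_0,\dots,Y_{P-1}$ of degree at most $E$. These are free $\ff[X]$-modules of rank $h$, increasing with $E$.

Each class of $L^{(N)}$ modulo $\sum_B\ff[X]Y^b$ has a unique representative $\sum_Ba_bY^b$ with all $\deg a_b<0$. Requiring all $\deg a_b<-kD$ imposes $kDh$ linear conditions over $\ff$. A representative that satisfies them has negative $\wdeg$. It is then a consequence with parameter $0$, and so it is zero. Hence
\[
\dim_\ff L^{(N)}/L^{(D)}\le kDh\le nN_04^{N_0}.
\]
We can thus fix $E\in[D,N-D]$ with $\dim_\ff L^{(E+1)}/L^{(E)}\le\eta n$. Put $L=L^{(E)}$ and $L_i=\cO_iL$. Call $i$ \emph{regular} if $L_i=\cO_iL^{(E+1)}$. All but at most $\eta n$ positions are regular. At these,
\begin{equation}\label{eq:stable}
Y_j\,(L_i\cap A_{D-1})\subseteq L_i\qquad(j<P).
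\end{equation}

\emph{Step 3: the estimate.} The submodule $L\cap A_{D-1}$ is a direct summand of $L$, because the quotient is torsion-free. Let $\Psi$ be the $K$-linear map of $A_D$ that is multiplication by $Y_0$ on this summand and zero on a chosen complement. At a regular position, $\Psi$ preserves $L_i$ and induces a map $\Psi_i$ of the $h$-dimensional space $L_i/TL_i$. Let $h\nu_i(x)$ be the multiplicity of $x$ as a root of the characteristic polynomial of $\Psi_i$. At the other positions, let $\nu_i=0$.

These characteristic polynomials are the values at $X=\alpha_i$ of the single bivariate polynomial $\det(Y-\Psi)$. They, and the regular positions, are found by boundedly many of the operations listed in Lemma \ref{lem:time}. The roots of each take an expected $O(\log q)$ operations \cite{GG}.

\emph{Step 4: the cost of one position.} Let $\Gamma_i$ be the $\cO_i$-submodule of elements of $L_i$ that satisfy (b) in column $i$, with $\lambda$ as in Step 1. It contains $T^\lambda L_i$, so $\dim_\ff L_i/\Gamma_i\le\lambda h$. We claim that at a regular position
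\begin{equation}\label{eq:cost}
\dim_\ff L_i/\Gamma_i\le h\Big(\lambda\eta+1+\lambda\sum_x\nu_i(x)m_i(x)\Big).
\end{equation}
Let $\varphi=\sum_{j<P}(-T)^jY_j$. Under (\ref{eq:sub}), $\varphi-x$ telescopes to $\pm T^PZ_{P-1}$. Thus $\ord_{i,x}(\varphi-x)=P$. For $0\le t<\lambda$, let
\[
g_t(Y)=\prod_{x:\ \lambda m_i(x)>t}(Y-x)^u,
\]
which has degree at most $D-D'$. Take $Q\in L_i\cap A_{D'}$. Applying (\ref{eq:stable}) one factor at a time shows that $g_t(\varphi)Q$ lies in $L_i$ and is congruent to $g_t(\Psi)Q$ modulo $TL_i$.

Moreover, $T^tg_t(\varphi)Q\in\Gamma_i$. To see this, represent $Q$ by a polynomial over $\cO_i$ of degree at most $E$. The product has degree at most $N$. Its order at $(i,x)$ is at least $uP\ge\lambda$ if $\lambda m_i(x)>t$, and at least $t\ge\lambda m_i(x)$ otherwise.

The image of $L_i\cap A_{D'}$ in $L_i/TL_i$ has dimension $h(D')$. It follows that
\[
\dim_\ff\frac{T^tL_i+\Gamma_i}{T^{t+1}L_i+\Gamma_i}
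\le h-h(D')+\dim\ker g_t(\Psi_i)
\le\eta h+h\sum_{x:\ \lambda m_i(x)>t}\nu_i(x),
\]
where we used (\ref{eq:slow}). Summing over $t<\lambda$ gives (\ref{eq:cost}).

\emph{Step 5: the count.} The monomials $X^jY^b$ with $b\in B$ and $0\le j<\lambda\tau-kD$ span an $\ff$-space of dimension at least $h(\lambda\tau-kD)$. All its elements satisfy (a) and (c). An element that lies in every $\Gamma_i$ is a consequence, and is therefore zero. So this space embeds in $\bigoplus_iL_i/\Gamma_i$, which gives
\[
\lambda\tau-kD\le\lambda\langle\nu,M\rangle+n(\lambda\eta+1)+\lambda\eta n .
\]
Divide by $\lambda$, and use $kD/\lambda\le\eta n$ and $1/\lambda\le\eta$.
\end{proof}

\section{Probability of Error Bounds}\label{sect:pe}

A high score alone says little, since the hard-decision vector also has one. The strength of Theorem \ref{thm:score} is that $\nu$ depends on $M$ only through $I$. We now show that $I$ hardly depends on the noise.

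\subsection{General Form}

We use the bounded differences inequality \cite{MD}. If a function of $n$ independent variables changes by at most $1$ when one variable is changed, then it exceeds its mean by $t$ or more with probability at most $e^{-2t^2/n}$, and likewise for falling below the mean. Applying this to the Hamming distance from an event $U$ gives
\begin{equation}\label{eq:far}
\Pr(U)\Pr(V)\le e^{-t^2/n}
\end{equation}
for events $U,V$ at Hamming distance at least $t$.

\begin{thm}\label{thm:general}
For all $\epsilon,\eta>0$ and $\ell$, there are a constant $C$ and an algorithm that maps a multiplicity matrix $M$ to an estimate $\nu$ with an expected $O(n\log^3n+n\log q)$ operations, such that the following holds for every RS code. Let $M$ be random, with finitely many values, independent columns, and mean $\overline M$. Let $\bfc$ be a codeword whose expected score $\mu$ is at least $k+\epsilon n$. Then there is a non-random family of at most $C$ estimates such that, with probability at least $1-Ce^{-n/C}$, the output $\nu$ belongs to this family and
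\[
\langle\nu,\overline M\rangle\ge\mu-\eta n .
\]
\end{thm}

\begin{proof}
It suffices to prove this with $7\eta$ in place of $\eta$, for $\eta\le\epsilon/4$. Take $N$ from Theorem \ref{thm:score} for $\epsilon/2,\eta,\ell$. Put $\delta=\eta/(\dim\cR+1)$, and consider the thresholds $\tau_j=k+\epsilon n/2+j\delta n$, $j\ge0$, that do not exceed $n$. Call $j$ \emph{stable} for $M$ if $I(M,\tau_j)=I(M,\tau_{j+1})$ and this space is proper. The algorithm outputs $\nu(I(M,\tau_j))$ for the largest stable $j$, and $0$ if there is none.

Except with probability $e^{-2\eta^2n}$, we have $S_M(\bfc)\ge\mu-\eta n$. The interval $[\mu-2\eta n,\mu-\eta n]$ contains at least $\dim\cR+1$ thresholds. By Lemma \ref{lem:basic}, their spaces are then nested and proper, so two consecutive ones coincide. Hence the chosen $j$ has $\tau_j\ge\mu-2\eta n$.

Now fix $j$. Suppose that it is stable for two matrices $M,M'$ that differ in at most $\delta n$ columns. Then
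\[
I(M,\tau_j)\subseteq I(M',\tau_{j+1})=I(M',\tau_j),
\]
and by symmetry the two spaces are equal. Partition the event that $j$ is stable according to the value of $I(M,\tau_j)$. Distinct parts are at distance more than $\delta n$.

Number the parts in order of decreasing probability. Let $I_j$ be the value on the first part, and let $\pi$ be the total probability of the others. The even-numbered parts together have probability at least $\pi/2$, and so do the odd-numbered parts. By (\ref{eq:far}), $\pi\le2e^{-\delta^2n/2}$.

The estimates $\nu(I_j)$ form the required family. Since each of them is non-random,
\[
\langle\nu(I_j),M\rangle\le\langle\nu(I_j),\overline M\rangle+\eta n
\]
except with probability $e^{-2\eta^2n}$. Take a union bound over the at most $1/\delta+1$ values of $j$. Outside the excluded events, Theorem \ref{thm:score} gives $\langle\nu,\overline M\rangle\ge\tau_j-5\eta n\ge\mu-7\eta n$.
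\end{proof}

\subsection{Additive-Noise Channels}

We come to the main result. The decoder applies Theorem \ref{thm:general} twice. The first pass finds a short set of candidates for each symbol, and the second pass selects among them.

\begin{thm}\label{thm:main}
For all $\epsilon>0$ and $\ell$, there is a constant $C$ with the following property. Suppose that an RS code of length $n$ and rate $R$, over any finite field and with any evaluation points, is used on an additive-noise channel with
\[
R\le\Lambda_\ell-\epsilon\qquad\text{and}\qquad\sigma\ge\epsilon .
\]
Then there is a decoder that, for every transmitted codeword $\bfc$, outputs $\bfc$ with probability at least $1-Ce^{-n/C}$. It uses an expected number of at most $Cn(\log^3n+\log q)$ field operations, and at most $Cn$ look-ups in tables that depend only on the channel. It uses randomness only to find roots of polynomials of bounded degree.
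\end{thm}

\begin{proof}
Put $g=\epsilon^4/(3\ell)$ and $\beta=6\ell\eta/\epsilon^2$, where $\eta>0$ is so small that
\begin{equation}\label{eq:eta}
\beta+2(\beta+\eta)/g<\epsilon/4 .
\end{equation}

\emph{First pass.} For the output $o_i=(y_i,\xi_i)$, let $m_i(x)=1$ if $y_i-x\in\cS_{\xi_i}$, and $m_i(x)=0$ otherwise. The mean of $m_i(c_i-a)$ is $b(a)=\Pr\{e+a\in\cS_\xi\}$. As $\cS_\xi$ consists of the likeliest values, $b(a)\le b(0)=\Lambda_\ell$. Also $\sum_ab(a)\le\ell$. So the set
\[
\cA=\{a\in\ff:b(a)\ge\epsilon/2\}
\]
contains $0$ and has at most $2\ell/\epsilon$ elements.

The expected score of $\bfc$ is $\Lambda_\ell n\ge k+\epsilon n$. Apply Theorem \ref{thm:general} to get $\nu$. Let $z_i$ maximize $\nu_i$, with ties broken by a fixed rule. Call $i$ \emph{good} if $c_i\in z_i+\cA$.

Put $d_i=1-\sum_{a\in\cA}\nu_i(c_i-a)$. When the conclusion of Theorem \ref{thm:general} holds,
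\[
\Lambda_\ell n-\eta n\le\langle\nu,\overline M\rangle\le\Lambda_\ell n-(\Lambda_\ell-\epsilon/2)\sum_id_i ,
\]
and so $\sum_id_i\le2\eta n/\epsilon$. If $i$ is not good, then $d_i\ge\nu_i(z_i)\ge(1-d_i)/|\cA|$, whence $d_i\ge\epsilon/(3\ell)$. Thus all but at most $\beta n$ positions are good.

\emph{Second pass.} Except with exponentially small probability, $(z_1,\dots,z_n)$ is one of boundedly many non-random vectors, each with at most $\beta n$ positions that are not good. By a union bound, it suffices to analyze the second pass for one such fixed vector.

For $x\in z_i+\cA$, define
\[
\pi_i(x|o)=\frac{W_x(o)}{\sum_{x'\in z_i+\cA}W_{x'}(o)},\qquad
B_i(x,o)=2\pi_i(x|o)-\sum_{o'}W_x(o')\pi_i(x|o'),
\]
with $0/0=0$. This is a variant of the quadratic scoring rule \cite{BR}, and $-1\le B_i\le2$. Let
\[
m'_i(x)=1-\frac\epsilon6\big(2-B_i(x,o_i)\big)\in[1-\epsilon/2,\,1]
\]
for $x\in z_i+\cA$, and $m_i'(x)=0$ otherwise. The columns of $M'$ are independent. For good $i$ and $x\in z_i+\cA$ with $x\ne c_i$, expanding the square and using the Cauchy-Schwarz inequality gives
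\[
\mathbb E\,[B_i(c_i,o_i)-B_i(x,o_i)]
=\sum_o\frac{(W_{c_i}(o)-W_x(o))^2}{\sum_{x'\in z_i+\cA}W_{x'}(o)}
\ge\frac{4\sigma^2}{|\cA|}.
\]
So in a good column, the mean of $m_i'(c_i)$ exceeds the mean of every other entry by at least $g$.

The expected score $\mu'$ of $\bfc$ is at least $(1-\epsilon/2)(1-\beta)n\ge k+\epsilon n/4$, because $k\le(1-\epsilon)n$. Apply Theorem \ref{thm:general} to $M'$, with parameters $\epsilon/4$, $\eta$, and $\lceil2\ell/\epsilon\rceil$. Except with exponentially small probability, its output $\nu'$ satisfies
\[
\mu'-\eta n\le\langle\nu',\overline{M'}\rangle\le\mu'+\beta n-g\sum_{i\text{ good}}(1-\nu'_i(c_i)).
\]
Hence $\nu'_i(c_i)>1/2$ at all but at most $\beta n+2(\beta+\eta)n/g$ positions. By (\ref{eq:eta}), the vector of maximizers of the $\nu_i'$ differs from $\bfc$ in fewer than $(n-k)/2$ positions. BM decoding, implemented with a fast extended gcd, then recovers $\bfc$.
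\end{proof}

\subsection{A Closer Look at the Assumptions}

\begin{prop}\label{prop:conv}
(i) Every decoder fails with probability at least $\frac12(1-\sigma)^n$ on some codeword.

(ii) Let $0\le\kappa\le1$. If $\Pr\{e=a\mid\xi\}\le q^{\kappa-1}$ for all $\xi$ and all $a\notin\cS_\xi$, then the capacity in $q$-ary units is at most $\Lambda_\ell+\kappa$.

(iii) $\Lambda_\ell\ge1-H(e|\xi)/\log(\ell+1)$.
\end{prop}

\begin{proof}
(i) Let $x,x'$ attain $\sigma$. The output distributions of the constant codewords $x$ and $x'$ have common mass at least $(1-\sigma)^n$.

(ii) The capacity is $1-H(e|\xi)/\log q$, and $H(e|\xi)\ge(1-\Lambda_\ell)(1-\kappa)\log q$.

(iii) Each value outside $\cS_\xi$ has conditional probability at most $1/(\ell+1)$. So $H(e|\xi)\ge(1-\Lambda_\ell)\log(\ell+1)$.
\end{proof}

By (i), an exponentially small error is impossible if $\sigma\to0$. Parts (ii) and (iii), together with Theorem \ref{thm:main}, give the following.

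\begin{cor}
Consider a sequence of additive-noise channels with $q\to\infty$ and with $\sigma$ bounded away from zero. Assume either that $H(e|\xi)$ is bounded, or that the condition in (ii) holds with fixed $\ell$ and $\kappa\to0$. Then every sequence of RS codes whose rates stay a fixed amount below the $q$-ary capacity can be decoded in quasi-linear expected time with error probability $e^{-\Omega(n)}$.
\end{cor}

\begin{expl}
The typewriter channel has noise probabilities $0.8$ and $0.2$, so $\Lambda_2=1$ and $\sigma\ge0.6$. The GS bound allows $R<0.64$, and the ASD bound allows $R<0.68$. Theorem \ref{thm:main} allows every fixed $R<1$. For $R>0.8$, the number of errors corrected exceeds the minimum distance of the code.
\end{expl}

\begin{expl}
Let the noise be $0$ with probability $0.5$, be $1$ with probability $0.3$, and be uniform on $\ff$ otherwise. Then $\sigma\ge0.2$. As $q\to\infty$, the GS and ASD bounds allow $R<0.25$ and $R<0.34$. Theorem \ref{thm:main} allows $R<0.8$, which is the capacity.
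\end{expl}

\section{Multivariate Interpolation}\label{sect:mv}

This section proves Proposition \ref{prop:dim}. Informally, if the derivatives with indices in a set $J$ are free, then interpolation yields a new equation as soon as $\sum_{j\in J}1/(j+1)$ is large. Closure under differentiation forces a set $J$ of positive density to be spread over many scales, which makes this sum large. Standard facts of commutative algebra can be found in \cite{MA}.

\subsection{Counting the Constraints}

Let $I'$ be any $K$-subspace of $K[Y_0,\dots,Y_{P-1}]$, and let $w_0<\dots<w_{P-1}$ be positive integers. Write $w+s$ for the vector $(w_j+s)_j$. Let $g_s(t)$ be the dimension, modulo $I'$, of the span of the monomials $Y^b$ with $(w+s)\cdot b\le t$. Put $\hat g_s(\Delta)=\int_0^\Delta g_s(t)\,dt$.

\begin{lem}\label{lem:count}
Let $k\le\theta n$, and let $0\le m_0\le m_1$ be integers. Suppose that
\begin{equation}\label{eq:count}
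\hat g_\theta(\Delta)>\hat g_0(m_0)+\ell\,\hat g_1(m_1).
\end{equation}
Put $G=\prod_{i=1}^n(X-\alpha_i)$. Then there is $Q\notin I'$ of degree at most $\Delta$, with $G^{m_0}Q$ integral and $\wdeg Q<n(\Delta-m_0)$, that is congruent modulo $I'$ to an integral polynomial and, for each $(i,x)$ with $m_i(x)>0$, to a polynomial with $\ord_{i,x}\ge m_1-m_0$.
\end{lem}

\begin{proof}
Choose a monomial basis $Y^b$, $b\in B$, modulo $I'$ greedily in order of increasing $(w+\theta)\cdot b$. Let $\mathcal V$ be the $\ff$-span of
\[
X^jG^{w\cdot b}Y^b,\qquad b\in B,\quad 0\le j<n\big(\Delta-(w+\theta)\cdot b\big).
\]
Its elements have $\wdeg<n\Delta$. It meets $I'$ only in $0$, and its dimension is at least $n\hat g_\theta(\Delta)$.

Fix $(i,x)$, and use the variables (\ref{eq:sub}). For an integer $t\ge0$, let $F_t$ be the $\cO_i$-span of all $T^{\max(t,(w+1)\cdot b)}Z^b$. Then $F_0$ is the ring generated over $\cO_i$ by the $T^{w_j+1}Z_j$. It contains each $T^{w_j}Y_j$, because $w_j\ge w_{j-1}+1$. So $\mathcal V\subseteq F_0$.

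Let $U_t$ be the image modulo $I'$ of the $\cO_i$-span of the $Z^b$ with $(w+1)\cdot b\le t$. The substitution (\ref{eq:sub}) is triangular and the weights increase. Hence these $Z^b$ have the same $K$-span as the corresponding $Y^b$, and $U_t$ is free of rank $g_1(t)$. The space $(F_t+I')/(F_{t+1}+I')$ is a quotient of $T^tU_t/T^{t+1}U_t$. Thus membership in $F_{m_1}+I'$ imposes at most $\sum_{t<m_1}g_1(t)=\hat g_1(m_1)$ linear conditions on $\mathcal V$. Every element of $F_{m_1}$ has $\ord_{i,x}\ge m_1$.

The same argument, with $Y$ and $w$ in place of $Z$ and $w+1$, shows that membership in $T^{m_0}\cO_i[Y]+I'$ imposes at most $\hat g_0(m_0)$ conditions. By (\ref{eq:count}), a nonzero element of $\mathcal V$ satisfies all these conditions at all positions. Let $Q$ be this element divided by $G^{m_0}$. Modulo $I'$, it is integral locally at every prime of $\ff[X]$, and therefore globally.
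\end{proof}

\subsection{Passing to the Limit}

Assume from now on that Proposition \ref{prop:dim} fails for some $\epsilon,\rho,\ell,P_{\min}$. Choose a counterexample $(\ff,n,k,\alpha,N,M,\tau,I)$ for each $N_0=1,2,\dots$. As in \cite{DS}, we use an ultraproduct. Fix a nonprincipal ultrafilter on the indices $N_0$, and let ``almost all'' refer to it.

Let $\KK$ be the field of sequences of rational functions, one from each field $K$, whose numerators and denominators have degree $O(n)$. Two sequences are identified if almost all their components agree. The field $\KK$ contains $X$ and is closed under Hasse derivatives. Let $\II$ consist of the polynomials in $\KK[Y_0,Y_1,\dots]$ almost all of whose components lie in the corresponding spaces $I$. Since $N\to\infty$, this is a \emph{differential} ideal, that is, an ideal closed under all the maps $Q\mapsto Q^{[t]}$.

Put $\II_P=\II\cap\KK[Y_0,\dots,Y_{P-1}]$, and let $r_P$ be the Krull dimension of the quotient by $\II_P$. Monomials that are independent modulo almost all $I$ are independent modulo $\II$. So for $P\ge P_{\min}$, the Hilbert function of $\II_P$ exceeds $D^{\rho P}$ for all $D\ge P^2$. Hence
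\begin{equation}\label{eq:dense}
r_P\ge\rho P\qquad(P\ge P_{\min}).
\end{equation}
Fix $\theta$ with $k/n\le\theta\le k/n+\epsilon/4$ for almost all indices, and put $a=\theta+\epsilon/2$. Then $0<\theta<a<1$, and $\tau\ge(a+\epsilon/4)n$ for almost all indices.

We recall how weighted Hilbert functions grow (cf.\ \cite[Ch.~9]{CLO}). Consider a $\KK$-algebra of dimension $r\ge1$ with finitely many generators of positive weights $w_j$. Fix a monomial order that refines the weight. The standard monomials of weight at most $t$ form a basis of the span of all monomials of weight at most $t$. The exponents of the standard monomials form a finite disjoint union of sets $b+\mathbb N^J$, and the largest $|J|$ is $r$. Let $\cJ(w)$ be the list, with repetitions, of these sets $J$ that have size $r$. Then the span has dimension $(v(w)+o(1))t^r/r!$, where
\begin{equation}\label{eq:vol}
v(w)=\sum_{J\in\cJ(w)}\prod_{j\in J}\frac1{w_j},\qquad\text{and}\qquad
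v(w')\ge\sum_{J\in\cJ(w)}\prod_{j\in J}\frac1{w'_j}
\end{equation}
for all other positive weights $w'$. The inequality holds because the standard monomials for $w$ are linearly independent. For $J\in\cJ(w)$, every monomial in the variables of $J$ is standard.

\begin{lem}\label{lem:vol}
Let $P\ge P_{\min}$, let $\fp\supseteq\II_P$ be a prime of dimension $r=r_P$, and let $w_0<\dots<w_{P-1}$ be positive integers. Then the algebra $\KK[Y_0,\dots,Y_{P-1}]/\fp$ satisfies
\[
v(w+\theta)\le(\ell+1)\,v(w)^{1-a}\,v(w+1)^a .
\]
\end{lem}

\begin{proof}
The prime $\fp$ is minimal over $\II_P$, and hence associated to it. So $\fp=\{Q:VQ\in\II_P\}$ for some polynomial $V$. After clearing denominators, the components of $V$ are integral and have $\wdeg\le C_1n$ for a constant $C_1$.

Suppose that the inequality fails. For large $t$, put
\[
m_j=\lfloor t\,v(w+j)^{-1/(r+1)}\rfloor\quad(j=0,1),\qquad\lambda=m_1-m_0,\qquad\Delta=m_0+a\lambda .
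\]
By (\ref{eq:vol}), $v(w)>v(w+1)$, so $\lambda\to\infty$. Modulo $\fp$, we have $\hat g_s(\Delta)\sim v(w+s)\Delta^{r+1}/(r+1)!$. Thus the right side of (\ref{eq:count}) is asymptotic to $(\ell+1)t^{r+1}/(r+1)!$. Since $\Delta\ge m_0^{1-a}m_1^a$, the left side is larger for large $t$. Fix such a $t$ with $\lambda\ge4C_1/\epsilon$.

Take a basis of the elements of $\fp$ of degree at most $m_1$. For each index, let $I'$ be the $K$-span of the components of this basis. For almost all indices, $VI'\subseteq I$. Also, the functions $g_0,g_\theta,g_1$ of $I'$ agree with those of $\fp$ on $[0,m_1]$ for almost all indices, since this concerns finitely many determinants.

Lemma \ref{lem:count} now gives a polynomial $Q\notin I'$ with
\[
\wdeg(VQ)<a\lambda n+C_1n\le\lambda\tau .
\]
All degrees involved are bounded, while $N\to\infty$. So for almost all indices, $VQ$ is a consequence of $I$ and lies in $I$. The polynomials $Q$ are the components of one polynomial over $\KK$, of degree at most $m_1$, whose product with $V$ lies in $\II_P$. This polynomial belongs to $\fp$. Thus $Q\in I'$ for almost all indices, a contradiction.
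\end{proof}

\subsection{Differentiating the Equations}

\begin{lem}\label{lem:rel}
There is $\rho_*>0$ with the following property. For every $\delta\in(0,1)$, there are an integer $P_0$, polynomials $Q_1,\dots,Q_u\in\KK[Y_0,\dots,Y_{P_0-1}]$, and a $u\times u$ minor $U$ of their Jacobian matrix ($U=1$ if $u=0$) such that:
\begin{itemize}
\item[(i)] $1-u/P_0\le\rho_*(1+\delta/4)$.
\item[(ii)] For every positive multiple $t$ of $P_0$, the difference $Q_i^{[t]}-\sum_{j<P_0}(\partial Q_i/\partial Y_j)\,Y_{t+j}$ involves only variables of index less than $t$.
\item[(iii)] For infinitely many $P$, there is a prime $\fp\supseteq\II_P$ of dimension $r_P\ge\rho_*P$ that contains all $Q_i^{[t]}$ with $t\le P-P_0$ and does not contain $U$.
\end{itemize}
\end{lem}

\begin{proof}
Every prime $\fP$ minimal over $\II$ is differential. Indeed, the kernel of (\ref{eq:taylor}) followed by reduction modulo $\fP$ is a prime between $\II$ and $\fP$, so it equals $\fP$. A minimal prime of a subring is the contraction of a minimal prime of the ring. Hence for each $P$ there is a differential prime $\fP_P\supseteq\II$ whose contraction to $\KK[Y_0,\dots,Y_{P-1}]$ has dimension $r_P$.

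Suppose first that $\KK$ has characteristic zero and that $\II_{P_1}\ne0$ for some $P_1$. Choose a nonzero $Q\in\fP_P$ whose highest variable $Y_j$ has least index, and then of least degree in $Y_j$. Then $j<P_1$ and $\partial Q/\partial Y_j\notin\fP_P$. For $t\ge1$, the polynomial $Q^{[t]}$ equals $\binom{j+t}j(\partial Q/\partial Y_j)Y_{j+t}$ plus terms in lower variables. So $r_P\le j<P_1$ for all $P$, contrary to (\ref{eq:dense}). Thus $\II=0$ in characteristic zero, and we take $\rho_*=P_0=1$, $u=0$, and $\fp=0$.

Now let $\KK$ have characteristic $p>0$. Let $P$ range over the powers of $p$ that are at least $P_{\min}$, and put $\rho_*=\inf r_P/P\ge\rho$. Choose such a power $P_0$ with $r_{P_0}\le\rho_*(1+\delta/4)P_0$, and let $u=P_0-r_{P_0}$. This gives (i).

Fix a nonprincipal ultrafilter on the values of $P$, and let $\fP$ be the set of polynomials that lie in $\fP_P$ for almost all $P$. It is a differential prime containing $\II$. Let $\mathbb L$ be the fraction field of the quotient by $\fP$.

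Finite fields are perfect, so $\KK=\KK^p(X)$. The first derivative extends to a derivation of $\mathbb L$ that sends $X$ to $1$, so $X\notin\mathbb L^p$. Hence $\KK$ and $\mathbb L^p$ are linearly disjoint over $\KK^p$, which means that $\mathbb L/\KK$ is separable \cite[\S26]{MA}. The Jacobian matrix of generators of $\fP\cap\KK[Y_0,\dots,Y_{P_0-1}]$ therefore has rank over $\mathbb L$ equal to the codimension of this prime, which is at least $u$. Choose $Q_1,\dots,Q_u$ among these generators, with a minor $U\notin\fP$. Then (iii) holds for almost all $P$, with $\fp$ the contraction of $\fP_P$.

For (ii), let $0\le l<P_0$. In the image of $Y_j$ under (\ref{eq:taylor}), the variable $Y_{t+l}$ has coefficient $\binom{t+l}j\zeta^{t+l-j}$. It can contribute to the coefficient of $\zeta^t$ only if $j\ge l$. By Lucas' theorem, $\binom{t+l}j\equiv\binom lj\pmod p$ for $j<P_0$. So only $j=l$ contributes, and it contributes $(\partial Q_i/\partial Y_l)Y_{t+l}$.
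\end{proof}

Fix $\delta$ and the data of Lemma \ref{lem:rel}. Take a large $P$ and a prime $\fp$ as in (iii). Implied constants below may depend on $\delta$ and the $Q_i$, but not on $P$. Let
\[
A=\KK[Y_0,\dots,Y_{P-1}]/\fp,\qquad A'=A[Y_*],\quad Y_*=1/U .
\]
Put $s_1=\lceil1+\ln P\rceil$. For $1\le s\le s_1+1$, give $Y_j$ the weight
\[
w^s_j=j+\lfloor j^2/P\rfloor+s .
\]
Give $Y_*$ a positive integer weight $w_*=O(\log P)$, independent of $s$, that is at least the weight of every monomial of $U$ for all these $s$. The quadratic term in $w_j^s$ makes the heaviest part of $Q_i^{[t]}$ linear in the high derivatives.

\begin{lem}\label{lem:spread}
Let $P$ be large enough, let $s\in[1,s_1+1]$ be an integer, and let $J\in\cJ(w^s)$ for the algebra $A'$. Then
\[
\sum_{j\in J\setminus\{*\}}\frac1{w^s_j}\ge\frac{\rho_*}6\ln\frac1\delta .
\]
\end{lem}

\begin{proof}
Write $w=w^s$. We first show that for $\delta P\le x\le P$,
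\begin{equation}\label{eq:window}
|J\cap[x,P)|\le(1-u/P_0)(P-x)+O(\sqrt P\log P).
\end{equation}

\emph{A valuation adapted to $J$.} Let $z$ be an indeterminate, and put $y_j=z^{w_j}Y_j\in A'[z]$, including $j=*$. Let $\cB$ be the $\KK$-algebra generated by $z$ and all the $y_j$. Its part of degree $d$ in $z$ is $z^d$ times the span of the monomials of weight at most $d$. All monomials in the variables of $J$ are standard, so no nonzero polynomial in $(y_j)_{j\in J}$ lies in $z\cB$. Choose a prime of $\cB$ that contains $z$ and avoids this multiplicative set.

The localization of $\cB$ at this prime is dominated by a valuation ring $\cO$ of its fraction field \cite[Thm.~10.2]{MA}. The maximal ideal $\mathfrak m$ of $\cO$ contains $z$. The residues of the $y_j$, $j\in J$, are algebraically independent over $\KK$.

Let $\cB_0$ be the subalgebra generated by $z$, $y_*$, and the $y_j$ with $j\le2\sqrt P$. Let $\cO_0$ be the intersection of $\cO$ with the fraction field of $\cB_0$. It is a valuation ring, and its residue field $\mathbb L_0$ has transcendence degree $O(\sqrt P)$ over $\KK$.

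\emph{Almost linear equations.} Let $t$ range over the multiples of $P_0$ in $[x,P-P_0]$. A monomial of $Q_i^{[t]}$ has boundedly many factors, and their indices sum to at most $t+O(1)$. If its largest index is $l$, then $l<t+P_0$, and its weight is at most $t+tl/P+O(\log P)$. So there are integers $\omega_t=t+t^2/P+O(\log P)$ such that every monomial of $Q_i^{[t]}$ has weight at most $\omega_t$, and those with $l<t-\sqrt P$ have weight at most $\omega_t-\beta$, where $\beta=\lfloor\delta\sqrt P\rfloor$.

In each remaining monomial, all factors other than $Y_l$ have index at most $2\sqrt P$. Multiply the equation $Q_i^{[t]}=0$, which holds in $A'$, by $z^{\omega_t}$. We obtain
\[
\sum_{x-\sqrt P\le l<P}H_{(t,i),l}\;y_l\in z^\beta\cB,
\]
where the matrix $H$ has entries in $\cB_0$. It has $m\ge u(P-x)/P_0-O(1)$ rows.

Select the columns $t+j$, where $j$ runs over the columns of the minor $U$. By Lemma \ref{lem:rel}(ii), this square submatrix is block triangular. Each diagonal block has determinant $U$ times a power of $z$ with exponent $O(\log P)$. Since $Uy_*=z^{w_*}$, the determinant of the submatrix divides $z^\Omega$ in $\cB_0$, for some $\Omega=O(P\log P)$.

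Over the valuation ring $\cO_0$, invertible row and column operations bring $H$ to diagonal form, with entries $d_1,\dots,d_m$. Their product divides every $m\times m$ minor of $H$, and hence divides $z^\Omega$. So at most $\Omega/\beta=O(\sqrt P\log P)$ of them are divisible by $z^\beta$. For each of the others, $z^\beta/d_i\in\mathfrak m$. The corresponding equation then says that a linear form in the $y_l$, which is a row of an invertible matrix over $\cO_0$, lies in $\mathfrak m$.

The residues of the $y_l$ with $x-\sqrt P\le l<P$ thus satisfy at least $m-O(\sqrt P\log P)$ independent linear equations over $\mathbb L_0$. Their transcendence degree over $\KK$ is therefore at most $P-x-m+O(\sqrt P\log P)$. This proves (\ref{eq:window}).

\emph{Summing over scales.} Since $|J|=r_P\ge\rho_*P$, inequality (\ref{eq:window}) and Lemma \ref{lem:rel}(i) give
\[
|J\cap[0,x)|\ge\rho_*x-\rho_*\delta P/4-O(\sqrt P\log P)\ge\rho_*x/2
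\]
for $\delta P\le x\le P$ and large $P$. Also $w_j\le3\max(j,\delta P)$. Hence
\[
\sum_{j\in J\setminus\{*\}}\frac1{w_j}\ge\frac13\int_{\delta P}^P\frac{|J\cap[0,x)|}{x^2}\,dx\ge\frac{\rho_*}6\ln\frac1\delta .\qedhere
\]
\end{proof}

\subsection{The Dimension Bound}

\begin{proof}[Proof of Proposition \ref{prop:dim}]
Keep the above notation, and let $r=r_P$. Let $v(s)$ and $v'(s)$ be the quantities (\ref{eq:vol}) for $A$ and $A'$ with the weights $w^s$. We claim that
\begin{equation}\label{eq:compare}
v(s)\le v'(s)\le5v(s).
\end{equation}
The first inequality holds because $A\subseteq A'$. For the second, let $g$ and $g'$ be the weighted Hilbert functions of $A$ and $A'$. At least $g'(t)-g'(t-Ew_*)$ standard monomials of $A'$ have weight at most $t$ and are not divisible by $Y_*^E$. Multiplied by $U^E$, they become independent elements of $A$ of weight at most $t+Ew_*$. Taking $Ew_*\sim t/r$ and $t\to\infty$ gives
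\[
\big(1-(1-1/r)^r\big)v'(s)\le(1+1/r)^rv(s),
\]
which implies (\ref{eq:compare}).

For an integer $s$, let $\Phi_s$ be the average of the sum in Lemma \ref{lem:spread} over $J\in\cJ(w^s)$, where $J$ has weight proportional to $\prod_{j\in J}1/w^s_j$. By (\ref{eq:vol}), the bound $1+x\le e^x$, and Jensen's inequality,
\[
v'(s+1)\ge v'(s)\,e^{-\Phi_s},\qquad v'(s+\theta)\ge v'(s+1)\,e^{(1-\theta)\Phi_{s+1}}
\]
for $s=1,\dots,s_1$. Lemma \ref{lem:vol} and (\ref{eq:compare}) give $v'(s+\theta)\le5(\ell+1)v'(s)^{1-a}v'(s+1)^a$. Combining these, we find
\[
(1-\theta)\Phi_{s+1}\le(1-a)\Phi_s+\ln(5\ell+5).
\]
Sum this over $s=1,\dots,s_1$, and use $a-\theta=\epsilon/2$ and $\Phi_1\le1+\ln P\le s_1$. The result is
\[
\frac\epsilon2\sum_{s=2}^{s_1+1}\Phi_s\le s_1\big(1+\ln(5\ell+5)\big).
\]
By Lemma \ref{lem:spread}, it follows that $\epsilon\rho_*\ln(1/\delta)\le12(1+\ln(5\ell+5))$. Since $\rho_*$ does not depend on $\delta$, this is false for small $\delta$. The contradiction proves the proposition.
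\end{proof}

\section{Conclusion}

We have shown that the threshold $\gamma$ of bivariate ASD is not a limit of algebraic soft decoding over any finite field. For additive noise with distinguishable inputs and any fixed $\ell$, every RS code can be decoded in quasi-linear expected time at rates a fixed amount below $\Lambda_\ell$. This is asymptotically the capacity when the remaining noise is absent or evenly spread. In particular, soft information gives a provable gain at high rates, although the decoder that attains it is an extension of the Koetter-Vardy algorithm and not that algorithm itself.

Three questions remain open. The first is to bound $N_0$ in Proposition \ref{prop:dim} explicitly; all the other constants can be traced from it. The second is whether an efficient decoder can attain the error exponent of maximum-likelihood decoding. The third is whether polynomial time is possible near capacity when the number of likely noise values grows as a power of $q$.

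\begin{thebibliography}{19}

\bibitem{AL} M. Alekhnovich, ``Linear Diophantine equations over polynomials and soft decoding of Reed-Solomon codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, pp.~2257--2265, 2005.

\bibitem{AGG} O. Alrabiah, R. Goyal, and V. Guruswami, ``Combinatorial limitations of list-decoding Reed-Solomon codes,'' arXiv:2611.07607, 2026.

\bibitem{BC} J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng, ``Algorithmic list decoding of Reed-Solomon codes up to capacity,'' arXiv:2609.08005, 2026.

\bibitem{BR} G. W. Brier, ``Verification of forecasts expressed in terms of probability,'' \emph{Monthly Weather Review}, vol.~78, pp.~1--3, 1950.

\bibitem{CLO} D. Cox, J. Little, and D. O'Shea, \emph{Ideals, Varieties, and Algorithms}, 4th ed., Springer, 2015.

\bibitem{DS} L. van den Dries and K. Schmidt, ``Bounds in the theory of polynomial rings over fields. A nonstandard approach,'' \emph{Invent. Math.}, vol.~76, pp.~77--91, 1984.

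\bibitem{DB} A. Duggan and A. Barg, ``Performance analysis of algebraic soft-decision decoding of Reed-Solomon codes,'' arXiv:cs/0701018, 2007.

\bibitem{GG} J. von zur Gathen and J. Gerhard, \emph{Modern Computer Algebra}, 3rd ed., Cambridge University Press, 2013.

\bibitem{GR} V. Guruswami and A. Rudra, ``Limits to list decoding Reed-Solomon codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, pp.~3642--3649, 2006.

\bibitem{GS} V. Guruswami and M. Sudan, ``Improved decoding of Reed-Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~45, pp.~1757--1767, 1999.

\bibitem{HKS} P. Harsha, M. Kumar, and R. Saptharishi, ``Reed-Solomon codes at capacity: Algorithmic list-decoding and proximity gaps,'' arXiv:2610.08610, 2026.

\bibitem{JE} F. G. Jeronimo, ``Algorithmic list decoding at capacity and optimal proximity gaps for Reed-Solomon codes,'' arXiv:2609.05870, 2026.

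\bibitem{KV} R. Koetter and A. Vardy, ``Algebraic soft-decision decoding of Reed-Solomon codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~49, pp.~2809--2825, 2003.

\bibitem{MA} H. Matsumura, \emph{Commutative Ring Theory}, Cambridge University Press, 1986.

\bibitem{MD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, pp.~148--188.

\bibitem{RK} N. Ratnakar and R. Koetter, ``Exponential error bounds for algebraic soft-decision decoding of Reed-Solomon codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, pp.~3899--3917, 2005.

\bibitem{SUZ} L. Szpiro, E. Ullmo, and S. Zhang, ``\'Equir\'epartition des petits points,'' \emph{Invent. Math.}, vol.~127, pp.~337--347, 1997.

\bibitem{ZM} X. Zheng and X. Ma, ``Coding theorem for generalized Reed-Solomon codes,'' arXiv:2505.08326, 2025.

\bibitem{ZH} M. Zhu, ``Superpolynomial lists for Reed-Solomon codes over binary extension fields,'' arXiv:2610.15815, 2026.

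\end{thebibliography}
\end{document}
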